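# Measure structure of the adjoint multiplier in one-dimensional optimal control problems for time-discrete singular Allen–Cahn equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the temperature control problem, with a positive control weight and a fixed small time step, for the one-dimensional time-discrete Allen–Cahn equation with total variation diffusion and a double obstacle. Its optimality condition contains a multiplier that was known only as an element of $(H^1)^*$. We prove that, at every locally optimal control and every time step after the first, this multiplier is an explicit $L^2$-function plus an absolutely convergent series of Dirac masses. The same holds at the first step if the initial datum lies in $H^2$. If the nonlinearity is analytic and the data are piecewise analytic, then the control and the state are piecewise analytic, so there are finitely many facets and masses. Examples show that absolute summability cannot be improved, that $C^\infty$-data can produce infinitely many masses, and that the first step needs an extra assumption. The multiplier can also fail to be a measure at a critical point of the cost, even for $C^\infty$-data.

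*AMS Subject Classification:* 49K20, 49N60, 35K67, 35R35.

*Keywords:* optimal control, time-discrete Allen–Cahn equation, singular diffusion, facets, measure-valued multiplier.

## Introduction

Put $\Omega:=(-L,L)$, $X:=L^2(\Omega)$, $Y:=H^1(\Omega)$, $\mathbb X:=[X]^n$ and $\tau:=T/n$. This paper concerns the following problem, which is (OP)$^{(0,0)}$ in Kubota [7].

**(OP):** minimize
$$\mathcal J(u):=\frac{M_w}{2}|w-w^{\rm ad}|_{\mathbb X}^2+\frac{M_u}{2}|u|_{\mathbb X}^2$$
over $u=[u_1,\dots,u_n]\in\mathbb X$, where $w=[w_1,\dots,w_n]$ solves the following system.

**(AC):** starting from a given $w_0$, and with zero flux at $\pm L$,
$$\frac{w_i-w_{i-1}}{\tau}-\partial_x\Bigl(\frac{\partial_xw_i}{|\partial_xw_i|}+\nu^2\partial_xw_i\Bigr)+\partial I_{[-1,1]}(w_i)+g(w_i)\ni M_uu_i,\quad i=1,\dots,n.$$

Here $w$ is the order parameter of a solid–liquid phase transition, $u$ is the temperature, and $I_{[-1,1]}$ is the indicator function of $[-1,1]$. The singular diffusion creates *facets*, that is, intervals on which $w_i$ is constant.

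The time-continuous problem was studied by Ohtsuka, Shirakawa and Yamazaki [11, 12]. Their adjoint equation contains a distribution $\zeta$ that collects the formal derivatives of the two singular terms. For (OP), Kubota [7, Main Theorem 5] obtained an optimal control with $\zeta_i\in Y^*$, and showed that $\zeta_i$ vanishes on $\{\partial_xw_i\ne0\}$. That result leaves open what $\zeta_i$ is on the remaining set. We ask:

> Is $\zeta_i$ a measure, and if so, which one?

Equivalently, does the gradient of the optimal temperature have bounded variation? The question is delicate because the singular diffusion formally contributes to $\zeta_i$ the *derivative* of a term containing a Dirac delta of $\partial_xw_i$. Moreover, $w_i$ may have infinitely many facets. Under the assumptions of [7], with $M_u>0$, we obtain the following answers.

- **Main Theorem 1:** At every locally optimal control, and for $i\ge2$, $\zeta_i$ is an explicit $L^2$-function plus a summable series of Dirac masses. For $i=1$, it is a measure if $\partial_xw_0\in BV$, and it has the same form if $w_0\in H^2$.
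- **Main Theorem 2:** If $g$ is analytic and $w_0,w^{\rm ad}$ are piecewise analytic, then locally optimal controls and their states are piecewise analytic.
- **Main Theorem 3:** Four one-step examples show the sharpness of these statements. In one of them the data are $C^\infty$ and $\mathcal J$ has zero Fréchet derivative, yet $\zeta_1$ is not a measure.

The last example shows that Main Theorem 1 does not follow from first-order optimality conditions. Our proof compares the optimal state with states in which height has been transferred from one monotone part to another. This bounds the Dirac masses by oscillations of known functions.

Several ingredients have precedents. The first-order relations (3.4) below are of the strong stationarity type introduced by Mignot [8]. See [5, 6] for variational inequalities of the second kind and [4] for a nonsmooth semilinear equation. Second-order conditions for the latter were obtained in [10] under a structural assumption; we make no assumption on the level sets of the solution.

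In terms of the flux, (OP) resembles an obstacle problem where an adjoint variable $Q$ is positive. For obstacle problems, $BV$-estimates of second derivatives go back to Brézis and Kinderlehrer [3]. Where $Q$ is negative, (OP) resembles the unstable obstacle problem, for which Monneau and Weiss [9] used minimality to exclude degenerate free boundary points. The contrast between smooth and analytic data is known in impact dynamics [2, 13], and our Lemma 1 and last example adapt ideas from that subject.

Sections 1 and 2 contain preliminaries and auxiliary results. Section 3 states the Main Theorems and a Key-Theorem, which is proved in Section 4. Sections 5–7 prove the three Main Theorems.

## 1. Preliminaries

**Basic notations.** We write $r^+:=\max\{r,0\}$ and
$$S(r):=(r-1)^+-(-r-1)^+.$$
A prime on a function of $x$ means $\partial_x$. We denote the $L^r$-norm by $|\cdot|_r$, the inner product of $X$ by $(\cdot,\cdot)$, and the characteristic function of $A$ by $\chi_A$. A *nodal interval* of a continuous function $y$ is a component of $\{y\neq0\}$.

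A function is *piecewise analytic* if, on each interval of a finite partition of $\Omega$, it agrees with a function analytic near the closure of that interval.

**Notations for $BV$-functions.** For $v\in BV(I)$ we use the right-continuous representative. We write $Dv$ for its derivative and $\operatorname{Var}_Iv:=|Dv|(I)$. Two facts will be needed.

**(Fact 1)** [1, Proposition 3.92] The absolutely continuous part and the Cantor part of $Dv$ both vanish on the set of continuity points at which $v=0$.

**(Fact 2)** If $v\in BV(N)$ on a bounded open interval $N$, then its extension by zero has variation at most $2\inf_N|v|+2\operatorname{Var}_Nv$. This follows by comparing the two boundary values with any interior value.

## 2. Auxiliary results

We call $(w,\sigma,\xi)\in Y\times H_0^1(\Omega)\times X$ *admissible* if
$$\nu^2w'=S(\sigma),\qquad |w|\le1,\qquad \xi\in\partial I_{[-1,1]}(w)\quad\text{a.e. in }\Omega.$$
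The first relation says that the flux $\sigma$ belongs to $\partial|\cdot|(w')+\nu^2w'$. In this language, the results of [7] on (AC) read as follows.

**Proposition 1** ([7, Key-Theorem and Main Theorem 1]). *Assume (A1)–(A3) of Section 3. For each $u\in\mathbb X$, (AC) has a unique solution $w$. It is characterized by the existence of admissible triples $(w_i,\sigma_i,\xi_i)$ with*
$$\frac{w_i-w_{i-1}}\tau-\sigma_i'+\xi_i+g(w_i)=M_uu_i,\qquad i=1,\dots,n.\tag{2.1}$$

The next lemma is used only for Main Theorem 2.

**Lemma 1.** *For $j$ in a finite set, let $y_j\in W^{2,\infty}(0,\epsilon)$ and $A_j^\pm\in W^{1,\infty}(0,\epsilon)$. Put $M(x):=\max_j\max_{[0,x]}|y_j'|$. Suppose that:*

- *the zeros of each $y_j$ accumulate at $0$;*
- *$y_j''=A_j^\pm$ a.e. on $\{\pm y_j>0\}$;*
- *there are functions $a_j^\pm$, analytic near $0$, with $|A_j^\pm-a_j^\pm|+|(A_j^\pm-a_j^\pm)'|\le CM$ a.e.*

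*Then $M=0$ near $0$.*

**Proof.** We have $y_j(0)=y_j'(0)=0$, and $y_j''=0$ a.e. on $\{y_j=0\}$. Discard those $j$ for which $y_j$ vanishes near $0$, and suppose that some remain. If $\{\pm y_j>0\}$ does not accumulate at $0$, replace $A_j^\pm$ and $a_j^\pm$ by zero. Let $d_j^\pm\le\infty$ be the vanishing order of $a_j^\pm$ at $0$, and set
$$d:=\min_j\max\{d_j^+,d_j^-\}.$$

We claim that, if $M=O(x^l)$ and $d_j^+<l$, then near $0$
$$A_j^+\sim-cx^{d_j^+}\ \text{ with }c>0,\qquad |y_j'(x)|\le C\int_0^x|A_j^-|.\tag{2.2}$$
Omit $j$. Clearly $A^+\sim a^+$. Positive nodal intervals accumulate at $0$, and $y$ cannot be convex on them. This gives the sign in (2.2).

Since $y''\le|A^-|$, we have $y'(x)\le B(x):=\int_0^x|A^-|$. On a positive nodal interval $(\alpha,\beta)$, the function $|A^+|$ is at most $C\beta^{d^+}$, and it is at least $\beta^{d^+}/C$ on the right half. Hence
$$B(\alpha)\ge y'(\alpha)=\frac1{\beta-\alpha}\int_\alpha^\beta|A^+|(\beta-x)\,dx\ge\frac1C\int_\alpha^\beta|A^+|\ge\frac1C\max_{[\alpha,\beta]}|y'|.$$
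A negative nodal interval starts either with slope zero or at the end of a positive one. So $|y'|\le CB$ there as well, and (2.2) follows. Applying the claim to $-y_j$ gives the symmetric statement for $d_j^-<l$.

Suppose that $M=O(x^l)$ for an integer $0\le l\le d$. For each $j$, either both $d_j^\pm\ge l$, or one of the two versions of (2.2) applies with an integrand $O(x^l)$. Thus $M=O(x^{l+1})$, and we may argue by induction from $l=0$.

If $d=\infty$, then $M=O(x^l)$ for all $l$, and for each $j$ one of $a_j^\pm$ is zero. The same alternative gives $M(x)\le C\int_0^xM$. Hence $M=0$ near $0$, a contradiction.

If $d<\infty$, then $M=O(x^{d+1})$. Choose $j$ attaining $d$, and omit it. Near $0$ we have $A^+<0<A^-$ and $|(A^\pm)'|\le(d+1)|A^\pm|/x$. Therefore
$$\mathcal E:=\tfrac12(y')^2-A^+y^++A^-(-y)^+\ge0$$
satisfies
$$\mathcal E'=-(A^+)'y^++(A^-)'(-y)^+\le(d+1)\mathcal E/x.$$
So $x^{-d-1}\mathcal E$ is nonincreasing. At the zeros of $y$ it is $O(x^{d+1})$. Thus $\mathcal E=0$ near $0$, again a contradiction. ∎

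## 3. Main Theorems

We use the assumptions of [7], except that we exclude the case $M_u=0$, in which the control has no effect.

- **(A1)** $L,T,\nu,M_u>0$ and $M_w\ge0$.
- **(A2)** $g\in C^1(\mathbb R)$ has a nonnegative primitive, $g'\ge-C_g$ for some $C_g>0$, and $\tau<1/(8(C_g+1))$.
- **(A3)** $w_0\in Y$, $|w_0|\le1$, and $w^{\rm ad}\in\mathbb X$.

A control $u$ is *locally optimal* if, for some $r_*>0$, we have $\mathcal J(u)\le\mathcal J(\tilde u)$ whenever $|\tilde u-u|_{\mathbb X}\le r_*$.

In this section and the next two, $C$ depends only on $L,\nu,\tau,M_u,M_w,g,r_*$ and upper bounds for $|u|_{\mathbb X}$ and $|w^{\rm ad}|_{\mathbb X}$. In particular, $C$ is uniform over all global minimizers.

Given $u$, we fix triples as in Proposition 1 and put
$$p_i:=-u_i,\qquad p_{n+1}:=0,\qquad h_i:=\frac{w_i-w_{i-1}}\tau+g(w_i),$$
$$k_i:=M_w(w_i-w_i^{\rm ad})-\frac{p_i-p_{i+1}}\tau-g'(w_i)p_i.$$
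Then (2.1) becomes
$$\sigma_i'=h_i+M_up_i+\xi_i.\tag{3.1}$$
When $p_i\in Y$, the *multiplier* $\zeta_i\in Y^*$ is defined by
$$\langle\zeta_i,\varphi\rangle:=(k_i,\varphi)-\nu^2(p_i',\varphi'),\qquad\varphi\in Y.\tag{3.2}$$
This is the adjoint equation of [7, Main Theorem 5], solved for $\zeta_i$. Our results therefore apply to every multiplier constructed there, whichever regularization was used.

**Key-Theorem.** *Assume (A1)–(A3), and let $u$ be locally optimal. Fix $i$, and omit this index.*

**(I)** *We have $|p|_{W^{1,\infty}}+|w|_{W^{2,\infty}}+|\sigma'|_1+|k|_X\le C$, and $p'=0$ a.e. on $\{|\sigma|<1\}$.*

**(II)** *Up to finitely many points, $\Omega$ is a disjoint union of at most $C$ open intervals $I$, each of one of two types.*

*Type 0: $w'=p'=0$ on $I$.*

*Type 1: $\xi=0$ on $I$, and there are a sign $e\in\{\pm1\}$ and a function $Q\in H^1(I)$ with $|Q|_\infty+|Q'|_2\le C$ for which the following holds. The functions*
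$$y:=e\sigma-1,\qquad m:=eM_up',\qquad F:=-\frac e\tau w_{i-1}',\qquad b:=\frac{1/\tau+g'(w)}{\nu^2}>0$$
*satisfy, a.e. in $I$,*
$$\nu^2w'=ey^+,\qquad y''=F+m+by^+,\tag{3.3}$$
$$m=Q\ \text{ on }\{y>0\},\qquad m=0\ \text{ on }\{y<0\},\qquad 0\le m\le Q\ \text{ on }\{y=0\}.\tag{3.4}$$
*If $y\le0$ on $I$, then $Q$ is a nonnegative constant. Otherwise $Q'=-eM_u\nu^{-2}k$. The Type 1 intervals cover $\{|\sigma|>1\}$.*

**(III)** *If $w_{i-1}'\in BV(\Omega)$, then on each Type 1 interval the set $Z:=\{x\in I: y(x)=0,\ Q(x)<0\}$ is countable, and*
$$\sum_{x\in Z}|Q(x)|\le C\,(1+\operatorname{Var}_\Omega w_{i-1}').$$

**Main Theorem 1.** *Assume (A1)–(A3), and let $u$ be locally optimal.*

**(1-A)** *If $i\ge2$, then $u_i'\in BV(\Omega)$, $\zeta_i$ is a finite signed measure, and*
$$\operatorname{Var}_\Omega u_i'+|\zeta_i|(\Omega)\le C.$$
*If $w_0'\in BV(\Omega)$, the same holds for $i=1$ with the bound $C(1+\operatorname{Var}_\Omega w_0')$.*

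**(1-B)** *Let $i\ge2$, or let $i=1$ and $w_0\in H^2(\Omega)$. Put $E_i:=\{w_i'=0,\ u_i'\ne0\}$. Then $\tau M_uu_i'=-w_{i-1}'$ a.e. on $E_i$, and*
$$\boxed{\ \zeta_i=\Bigl(k_i\,\chi_{\{w_i'=0\}}+\frac{\nu^2}{\tau M_u}\,w_{i-1}''\,\chi_{E_i}\Bigr)dx+\sum_j\gamma_{i,j}\,\delta_{x_{i,j}},\qquad\sum_j|\gamma_{i,j}|<\infty.\ }$$
*Here $x_{i,j}$ are the jump points of $u_i'$, and $\gamma_{i,j}=\nu^2\bigl(u_i'(x_{i,j}-)-u_i'(x_{i,j}+)\bigr)$. All these points lie in $\{|\sigma_i|=1\}$.*

**Main Theorem 2.** *Assume (A1)–(A3). Let $g$ be analytic near $[-1,1]$, and let $w_0,w_1^{\rm ad},\dots,w_n^{\rm ad}$ be piecewise analytic. If $u$ is locally optimal, then all $u_i$ and $w_i$ are piecewise analytic. In particular, each $w_i$ has finitely many facets, and each $\zeta_i$ is a piecewise analytic function plus finitely many Dirac masses.*

**Main Theorem 3.** *Let $n=1$, $L=2$, $\tau=1/10$, $\nu=M_u=M_w=1$ and $g=0$. For each of the following items there are data satisfying (A3) with the stated properties. In the first three, (OP) has a unique global minimizer, and $\zeta_1$ is its multiplier.*

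**(3-A)** *Let $\{\gamma_j\}$ be any given summable sequence of positive numbers. Then $w_0\in W^{2,\infty}$, $w^{\rm ad}\in L^\infty$, and the singular part of $\zeta_1$ is a positive multiple of $\sum_j\gamma_j(\delta_{a_j}-\delta_{b_j})$, with all the points distinct.*

**(3-B)** *$w_0,w^{\rm ad}\in C^\infty(\overline\Omega)$, and $\zeta_1$ has infinitely many atoms.*

**(3-C)** *$w_0,w^{\rm ad}\in C^1(\overline\Omega)$, and $\zeta_1$ is not a measure.*

**(3-D)** *$w_0,w^{\rm ad}\in C^\infty(\overline\Omega)$, and there is $u\in W^{1,\infty}(\Omega)$ at which $\mathcal J$ is Fréchet differentiable on $X$ with zero derivative, but whose multiplier is not a measure.*

**Remark 1.** By Main Theorem 1, the critical point in (3-D) is not locally optimal. The constants above depend on $\tau$, and we make no assertion about the limit $\tau\downarrow0$.

## 4. Proof of Key-Theorem

The proof has six steps. Throughout, we change the state only at time step $i$. If $w_i$ changes by $z$ and $i<n$, we replace $u_{i+1}$ by $u_{i+1}-z/(\tau M_u)$. By (2.1), this leaves all later states unchanged. We set $u_{n+1}:=0$.

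**Step 1: the bounds in (I).** Take $\phi\in C_c^\infty(\Omega)$ and replace $M_uu_i$ by $M_uu_i+t\phi'$. Let $(w+z,\tilde\sigma,\tilde\xi)$ be the resulting triple. We claim that
$$\nu^2|z|_\infty\le|t||\phi|_1.\tag{4.1}$$

Put $\rho:=\tilde\sigma-\sigma+t\phi\in H_0^1(\Omega)$. Then
$$\rho'=z/\tau+g(w+z)-g(w)+\tilde\xi-\xi,\qquad \nu^2z'=\theta(\rho-t\phi),$$
where $0\le\theta\le1$. By (A2), $\rho'>0$ a.e. on $\{z>0\}$.

Suppose that $z(x_0)>0$ at an interior point. If $\rho(x_0)\ge0$, then $\rho$ increases to the right of $x_0$ for as long as $z>0$. Since $\rho(L)=0$, the function $z$ has a first zero $x_1\in(x_0,L)$, and
$$\nu^2z(x_0)=\int_{x_0}^{x_1}\theta(t\phi-\rho)\le|t||\phi|_1.$$
If $\rho(x_0)<0$, we argue to the left instead. The same reasoning applies to $-z$, which proves (4.1).

The cost changes by
$$t(u_i,\phi')+\bigl(M_w(w_i-w_i^{\rm ad})-u_{i+1}/\tau,\ z\bigr)+O(t^2).$$
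Local optimality and (4.1), used with both signs of $t$, give $|(u_i,\phi')|\le C|\phi|_1$. Thus $|p|_{W^{1,\infty}}\le C$, and $|h+M_up|_\infty\le C$.

On the open set $\{|\sigma|>1\}$ we have $w'\ne0$, hence $|w|<1$ and $\xi=0$. So $\nu^2w''=(h+M_up)\chi_{\{|\sigma|>1\}}$ is bounded. Also $(\sigma',w)=-(\sigma,w')\le0$, so (3.1) gives
$$|\xi|_1=(\xi,w)\le|h+M_up|_1.$$
Therefore $|\sigma'|_1\le C$. The bound on $k$ is immediate from its definition.

**Step 2: a comparison inequality.** Let $(w+z,\sigma+\phi,\xi+\eta)$ be any admissible triple. It is produced by adding
$$M_u^{-1}\bigl(z/\tau+g(w+z)-g(w)-\phi'+\eta\bigr)$$
to $u_i$. Let $\omega(s)$ be the sum of $s$ and the modulus of continuity of $g'$ on $[-1,1]$.

Expand the cost, using Young's inequality and $|u_i|_\infty\le C$. The terms linear in $z$ add up to $(k,z)$. We obtain
$$0\le M_u(k,z)+M_u(p,\phi'-\eta)+\tfrac34|\phi'-\eta|_X^2+C\omega(|z|_\infty)|z|_1,\tag{4.2}$$
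provided that $|z|_X+|\phi'-\eta|_X\le1/C$.

Taking $z=\eta=0$ and small $\phi$ of either sign, compactly supported in $\{|\sigma|<1\}$, shows that $p'=0$ on that set. This completes (I).

Taking $z=\phi=0$ and $\eta=t\operatorname{sgn}(p\xi)\,\xi$, with $t\downarrow0$, gives
$$p\xi=0\quad\text{a.e. in }\Omega.\tag{4.3}$$

**Step 3: the partition.** At most $|\sigma'|_1/2$ nodal intervals of $\sigma$ contain a point where $|\sigma|\ge1$. Outside them $|\sigma|<1$, which gives intervals of Type 0.

Let $I_*$ be one of these nodal intervals, and let $e$ be the sign of $\sigma$ on it. Put $P:=\{x\in I_*:e\sigma>1\}$. If $P\neq\emptyset$, we set aside the interval $(\inf P,\sup P)$ for Step 4.

The rest of $I_*$ consists of at most two intervals $I'$ on which $0<e\sigma\le1$. For $0\le\phi\in C_c^\infty(I')$ and small $t>0$, the triple $(w,\sigma-te\phi,\xi)$ is admissible. By (4.2), $m\ge0$ on $I'$. Thus $p$ is monotone there, and $\{p=0\}\cap I'$ is an interval, possibly empty or a point. Its interior is of Type 0.

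On the at most two remaining subintervals, $\xi=0$ by (4.3). Differentiating (3.1) gives (3.3), and (3.4) holds with $Q:=M_u|p'|_\infty$. These subintervals are of Type 1, with $Z=\emptyset$.

It remains to treat $I=(\alpha,\beta):=(\inf P,\sup P)$.

**Step 4: first-order relations on $I$.** We have $y(\alpha)=y(\beta)=0$ and $y>-1$ on $I$. The function $ew$ is nondecreasing, and
$$ew(\alpha)<ew(x)<ew(\beta)\qquad(x\in I).$$
Hence $|w|<1$ and $\xi=0$ on $I$, which gives (3.3).

Fix $0\le\psi\in C_c^\infty(P)$ with $\int\psi=1$, and define $Q$ by
$$Q'=-eM_u\nu^{-2}k,\qquad\int_I(Q-m)\psi=0.$$
Then $|Q|_\infty\le|m|_\infty+|Q'|_1\le C$. For $\phi\in H_0^1(I)$, put
$$c(\phi):=\int_I\bigl((y+\phi)^+-y^+\bigr),\qquad \mathcal B(\phi):=\int_I\Bigl\{Q\bigl((y+\phi)^+-y^+\bigr)-m\phi\Bigr\},$$
$$z_\phi(x):=\frac e{\nu^2}\int_\alpha^x\bigl((y+\phi)^+-y^+\bigr).$$

Suppose that $c(\phi)=0$ and $|\phi|_\infty\le1$, and extend $\phi$ and $z_\phi$ by zero. Then $w+z_\phi$ is monotone on $I$ and has the same end values as $w$. In particular it respects the obstacle, so $(w+z_\phi,\sigma+e\phi,\xi)$ is admissible. Integrating by parts in (4.2) yields
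$$0\le\mathcal B(\phi)+\tfrac34|\phi'|_2^2+C\omega(|z_\phi|_\infty)|z_\phi|_1\qquad\text{if }c(\phi)=0,\ |\phi'|_2\le1/C.\tag{4.4}$$

Now let $\varphi\in H_0^1(I)$ be small but otherwise arbitrary, and put $\phi:=\varphi-c(\varphi)\psi$. Since $y$ has a positive minimum on $\operatorname{spt}\psi$,
$$(y+\phi)^+=(y+\varphi)^+-c(\varphi)\psi.$$
Thus $c(\phi)=0$ and $\mathcal B(\phi)=\mathcal B(\varphi)$. Also $|c(\varphi)|\le|\varphi|_1$ and $\nu^2|z_\phi|_\infty\le2|\varphi|_1$. So (4.4) gives
$$\mathcal B(\varphi)+|\varphi'|_2^2\ge-o(|\varphi|_1)\qquad\text{as }|\varphi'|_2\to0.\tag{4.5}$$

Replace $\varphi$ by $t\varphi$, divide by $t$, and let $t\downarrow0$. We obtain
$$\int_{\{y>0\}}Q\varphi+\int_{\{y=0\}}Q\varphi^+\ge\int_Im\varphi.$$
By density this holds for all $\varphi\in L^1(I)$, which is (3.4). This proves (II).

**Step 5: the points of $Z$ are simple zeros.** From now on $F\in BV(I)$, so $y\in W^{2,\infty}(I)$. Let $x_0\in Z$ and $\kappa:=-Q(x_0)>0$. Suppose that $y'(x_0)=0$. Then $|y(x)|\le A|x-x_0|^2$ for some $A>0$.

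Fix $K\ge2$. Let $\varphi_r$ be the piecewise affine hat function with peak $4Ar^2$ at $x_0$ and support $[x_0-Kr,x_0+Kr]$. Then
$$|\varphi_r'|_2^2=32A^2r^3/K,\qquad|\varphi_r|_1=4AKr^3,$$
and $\varphi_r-|y|\ge Ar^2$ for $|x-x_0|\le r$. For small $r$ we have $Q\le-\kappa/2$ on the support, and hence
$$\mathcal B(\varphi_r)+\mathcal B(-\varphi_r)=\int_IQ\,(\varphi_r-|y|)^+\le-\kappa Ar^3.$$
Add (4.5) for $\pm\varphi_r$, divide by $r^3$, and let $r\downarrow0$. This gives $\kappa\le64A/K$, which is false for large $K$.

So the points of $Z$ are simple zeros of $y$, and $Z$ is countable.

**Step 6: summation over $Z$.** Put $\mu:=|DF|+|DQ|$. Each $x_0\in Z$ separates a positive nodal interval $N_+$ from a negative one $N_-$. Let $\ell_\pm$ be their lengths, and put
$$U(x_0):=N_-\cup\{x_0\}\cup N_+.$$
Each point of $I$ belongs to at most two of these sets.

We shall fix a small length $\ell_0=1/C$ below. Call $x_0$ *unstable* if
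$$|U(x_0)|\le\ell_0\qquad\text{and}\qquad\mu(U(x_0))\le|Q(x_0)|/100.$$
The other points of $Z$ contribute at most $2|I||Q|_\infty/\ell_0+200\mu(I)$ to the sum in (III). It suffices to consider the unstable points.

*(a) Each unstable point gives a gain in the cost.* Write
$$U:=U(x_0),\qquad\kappa:=|Q(x_0)|,\qquad s:=|y'(x_0)|,\qquad\lambda:=s/\kappa,\qquad d:=|x-x_0|.$$
Since $y$ vanishes at both ends of $N_\pm$, Taylor's formula gives
$$s\ell_\pm=\int_{N_\pm}(\mp y'')(\ell_\pm-d)\,dx.$$
By (3.3), (3.4) and $b>0$,
$$\frac{2s}{\ell_-}\le\sup_UF,\qquad\frac{2s}{\ell_+}\le\sup_U(-F-Q).$$
The two suprema add up to at most $\kappa+\mu(U)\le1.01\kappa$. Consequently
$$\frac\lambda{\ell_-}+\frac\lambda{\ell_+}\le0.505.\tag{4.6}$$

Both suprema are positive, so $-F\le\mu(U)$ and $F+Q\le\mu(U)$ on $U$. On $N_+$ we also have $-y''\le1.01\kappa$. Hence $y\le\kappa\ell_0^2$ there, and $by\le\kappa/2$ if $\ell_0$ is small. It follows that $|y|''\le\kappa$ on both $N_+$ and $N_-$, and therefore
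$$|y(x)|\le sd+\kappa d^2/2\qquad(x\in U).\tag{4.7}$$

Let $\varphi_0$ be the hat function with peak $1$ at $x_0$ whose support extends into $N_\pm$ by the length $\min\{\ell_\pm,100\lambda\}$. By (4.6),
$$|\varphi_0'|_\infty\le|\varphi_0'|_2^2\le0.525/\lambda,\qquad|\varphi_0|_1\le100\lambda.$$
Put $t_0:=s\lambda/100$, and let $0<|t|\le t_0$. For $d\le|t|/s$, (4.7) gives
$$|t|\varphi_0-|y|\ge|t|-1.02\,sd.$$
By (3.4), $\mathcal B(t\varphi_0)$ is the integral of $Q(|t|\varphi_0-|y|)^+$ over $N_-$ if $t>0$, and over $N_+$ if $t<0$. Since $Q\le-0.99\kappa$ on $U$,
$$\mathcal B(t\varphi_0)+\tfrac34|t\varphi_0'|_2^2\le\Bigl(-\frac{0.99}{2.04}+\frac34\cdot0.525\Bigr)\frac{t^2}\lambda\le-\frac{t^2}{12\lambda}.\tag{4.8}$$

The function $t\mapsto c(t\varphi_0)$ is continuous, has the strict sign of $t$, and satisfies $|c(t\varphi_0)|\le100\lambda|t|$. Hence
$$\frac{t^2}{12\lambda}\ge\frac{\kappa\,|c(t\varphi_0)|}{120000}\qquad\text{for }t=\pm t_0.\tag{4.9}$$
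Finally, $|t\varphi_0'|_2^2\le\kappa^2\lambda^3\le C\ell_0^3$. We fix $\ell_0$ so small that the sum of two such perturbations meets the size condition in (4.4).

*(b) Transfer between two unstable points.* Let $x$ and $\bar x$ be unstable, with $U(x)\cap U(\bar x)=\emptyset$. Let $H$ be the smallest open interval containing both sets. Let $\varphi_0,t_0$ and $\bar\varphi_0,\bar t_0$ be the objects from (a).

By the intermediate value theorem, we can choose $t\in(0,t_0]$ and $\bar t\in[-\bar t_0,0)$ such that
$$c(t\varphi_0)=-c(\bar t\bar\varphi_0)=:c_*>0,$$
with $t=t_0$ or $\bar t=-\bar t_0$. Then $\phi:=t\varphi_0+\bar t\bar\varphi_0$ satisfies
$$c(\phi)=0,\qquad\nu^2|z_\phi|\le c_*\chi_H.$$
The two supports do not overlap. So (4.4), (4.8) and (4.9) yield
$$0\le-\frac{c_*}{120000}\min\{|Q(x)|,|Q(\bar x)|\}+Cc_*|H|.$$
Dividing by $c_*$, we obtain
$$|Q(x)|\le C|H|+\mu(H).\tag{4.10}$$

*(c) Conclusion.* Let $x_1<\dots<x_N$ be any finite family of unstable points, and put $x_0:=\alpha$ and $x_{N+1}:=\beta$. For $1\le j\le N-2$, the sets $U(x_j)$ and $U(x_{j+2})$ are separated by $x_{j+1}$. The corresponding interval $H_j$ lies in $(x_{j-1},x_{j+3})$, so each point belongs to at most four of the $H_j$. By (4.10),
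$$\sum_{j=1}^N|Q(x_j)|\le4C|I|+4\mu(I)+2|Q|_\infty.$$
Since $\mu(I)\le C(1+\operatorname{Var}_\Omega w_{i-1}')$, this proves (III). ∎

## 5. Proof of Main Theorem 1

**Proof of (1-A).** For $i\ge2$, Key-Theorem (I) gives $\operatorname{Var}_\Omega w_{i-1}'\le C$. So in all cases we may assume that $w_{i-1}'\in BV(\Omega)$.

Let $I$ be a Type 1 interval, and let $\mu:=|DF|+|DQ|$. Let $m_0(x)$ be the median of the three numbers $0$, $Q(x)$ and $-F(x)$. Then $|Dm_0|\le\mu$.

Almost everywhere on $\{y=0\}$ we have $y''=0$. By (3.3) and (3.4), $m=-F\in[0,Q]$ there, and hence $m=m_0$. Thus
$$m-m_0=\sum_N(m-m_0)\chi_N\qquad\text{in }L^1(I),\tag{5.1}$$
where $N$ runs over the nodal intervals of $y$ in $I$. On each $N$, $m$ is either $0$ or $Q$. So $|m-m_0|\le|Q|$ on $N$, and $\operatorname{Var}_N(m-m_0)\le2\mu(N)$.

At most two nodal intervals share an endpoint with $I$. For each of the others, $y$ vanishes at both ends, and there are three cases.

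- If $Q$ has a zero in $\overline N$, then $\inf_N|m-m_0|=0$.
- Suppose that $Q>0$ on $\overline N$. If $y<0$ on $N$, then $F=y''>0$ somewhere in $N$, and there $m_0=0=m$. If $y>0$ on $N$, then $F+Q\le y''<0$ somewhere in $N$, and there $m_0=Q=m$. So again the infimum is zero.
- If $Q<0$ on $\overline N$, then the left endpoint $x_N$ belongs to $Z$, and the infimum is at most $|Q(x_N)|$.

By (5.1), (Fact 2) and the lower semicontinuity of the variation,
$$\operatorname{Var}_Im\le5\mu(I)+4|Q|_\infty+2\sum_{x\in Z}|Q(x)|.$$
Now apply Key-Theorem (III). The partition has at most $C$ intervals, and each junction contributes at most $2|p'|_\infty$. Therefore
$$\operatorname{Var}_\Omega p'\le C(1+\operatorname{Var}_\Omega w_{i-1}').$$

Since $\sigma(\pm L)=0$, the function $p'$ vanishes near $\pm L$. So (3.2) becomes
$$\zeta=k\,dx+\nu^2Dp',\tag{5.2}$$
with no boundary terms. This proves (1-A). ∎

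**Proof of (1-B).** Now $F\in H^1(I)$ on each Type 1 interval. Almost everywhere, $m$ equals one of the three continuous functions $0$, $Q$ and $-F$. The same is therefore true at every continuity point of $m$. Applying (Fact 1) to $m$, $m-Q$ and $m+F$ shows that $Dm$ has no Cantor part.

On $E_i$ we have $y=0$ a.e., so $m=-F$. This is the asserted identity $\tau M_up'=w_{i-1}'$. By (Fact 1), the density $p''$ of the absolutely continuous part of $Dp'$ satisfies, a.e.,
$$\nu^2p''=-k\ \text{ on }\{w'\ne0\},\qquad \tau M_up''=w_{i-1}''\ \text{ on }E_i,\qquad p''=0\ \text{ on }\{p'=0\}.$$
Substitution in (5.2) gives the formula, and the summability follows from (1-A).

Finally, $p'=0$ on the open set $\{|\sigma|<1\}$, and $m=Q$ is continuous on the open set $\{|\sigma|>1\}$. So all jumps lie in $\{|\sigma|=1\}$. ∎

## 6. Proof of Main Theorem 2

By compactness, it suffices to show that on each side of each point of $\overline\Omega$, the functions $w_i$ and $p_i$ locally agree with functions analytic at that point. We consider a right neighborhood and translate it to $(0,\epsilon)$. Constants in this section may depend on the solution.

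For small $\epsilon$, the data are analytic on $[0,\epsilon]$. By Key-Theorem (II), we can divide the indices $i$ into three classes.

- $\Lambda_0$: $w_i'=p_i'=0$ on $(0,\epsilon)$. This covers Type 0, and Type 1 with $y_i<0$.
- $\Lambda_1$: Type 1 with $y_i>0$ on $(0,\epsilon)$. Here $\nu^2w_i''=h_i+M_up_i$ and $\nu^2p_i''=-k_i$.
- $\Lambda_2$: Type 1 with zeros of $y_i$ accumulating at $0$. Here $\nu^2w_i'=e_iy_i^+$ and $M_up_i=e_iy_i'-h_i$.

Put $M(x):=\max_{i\in\Lambda_2}\max_{[0,x]}|y_i'|$, with $M:=0$ if $\Lambda_2$ is empty.

Let $W$ be the vector consisting of all $w_i$, the $p_i$ with $i\notin\Lambda_2$, and the $w_i',p_i'$ with $i\in\Lambda_1$. Eliminate $p_i$ for $i\in\Lambda_2$ by the formula above. The equations then take the form
$$W'=\Phi(x,W,R),\qquad R:=(y_i^+,y_i')_{i\in\Lambda_2},$$
where $\Phi$ is analytic near $(0,W(0),0)$. Moreover $R(0)=0$ and $|R|\le CM$.

Let $\widehat W$ be the analytic solution of
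$$\widehat W'=\Phi(x,\widehat W,0),\qquad\widehat W(0)=W(0).$$
Define $\hat h_i$ from $\hat w$, with $\hat w_0:=w_0$, and put $\hat p_i:=-\hat h_i/M_u$ for $i\in\Lambda_2$. Gronwall's inequality gives $|W-\widehat W|+|W'-\widehat W'|\le CM$. For $i\in\Lambda_2$ we also have $\hat w_i''=0$ and $\nu^2|w_i''|\le|y_i'|$. Thus, for every $i$,
$$|w_i-\hat w_i|+|w_i'-\hat w_i'|+|w_i''-\hat w_i''|+|p_i-\hat p_i|\le CM\quad\text{a.e.}\tag{6.1}$$

For $i\in\Lambda_2$, (3.3) and (3.4) say that $y_i''=A_i^\pm$ on $\{\pm y_i>0\}$, where
$$A_i^-:=F_i,\qquad A_i^+:=F_i+Q_i+b_iy_i^+.$$
The term $b_iy_i^+$ and its derivative are $O(M)$. The function $F_i$ is a constant multiple of $w_{i-1}'$, and $Q_i'$ is a constant multiple of $k_i$.

Define analytic functions $\widehat F_i$ and $\widehat Q_i$ by the same relations, with $(\hat w,\hat p)$ in place of $(w,p)$ and with $\widehat Q_i(0)=Q_i(0)$. By (6.1), Lemma 1 applies with $a_i^-:=\widehat F_i$ and $a_i^+:=\widehat F_i+\widehat Q_i$. Hence $M=0$ near $0$, and (6.1) gives $(w,p)=(\hat w,\hat p)$ there.

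The statements about facets and $\zeta_i$ follow from piecewise analyticity and (5.2). ∎

## 7. Proof of Main Theorem 3

The parameters satisfy (A1) and (A2) with $C_g=1/8$. We omit the index $i=1$.

Fix $\sigma^*\in C^\infty([-2,2])$ such that $\sigma^*(\pm2)=0$, $\sigma^*=1$ on $[-1,1]$, $0\le\sigma^*\le1$ and $|(\sigma^*)'|\le2$.

Let $y\in H^2(\Omega)$ and $q\in Y$ vanish outside $[-1,1]$. Let $\theta:\Omega\to[0,1]$ be measurable, with $\theta=1$ on $\{y>0\}$ and $\theta=0$ on $\{y<0\}$. Define
$$\sigma:=\sigma^*+y,\qquad w(x):=\int_{-2}^xy^+,\qquad p(x):=\int_{-2}^x\theta q,\qquad u:=-p,$$
$$w_0:=w-\tau(\sigma'-p),\qquad w^{\rm ad}:=w-p/\tau+q'.$$

**Lemma 2.** *After $(y,q)$ is multiplied by a sufficiently small positive constant, these data satisfy (A3), $w$ is the state of $u$, and $\zeta=(\theta q-q)'$. Moreover:*

*(i) if $q\ge0$, then $u$ is the unique global minimizer;*

*(ii) if $\{y=0\}\cap[-1,1]$ is a null set, then $\mathcal J$ is Fréchet differentiable at $u$ with zero derivative.*

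**Proof.** For a small factor, $|y|\le1$, $|w|\le1/2$ and $|w_0|\le1$. The triple $(w,\sigma,0)$ is admissible and solves (2.1). Also $k=-q'$, which gives the formula for $\zeta$.

Let $(w+z,\sigma+\phi,\tilde\xi)$ correspond to the control $u+v$. Testing the difference of the equations with $z$ gives $|z|_Y\le C|v|_X$. So there is an absolute constant $r_0>0$ such that, for $|v|_X\le r_0$,
$$\tilde\xi=0,\qquad\phi'=z/\tau-v,\qquad|\phi|_\infty\le C|v|_X\le1.$$
On $[-1,1]$ we then have $z'=(y+\phi)^+-y^+$. Expanding the cost and integrating by parts,
$$\mathcal J(u+v)-\mathcal J(u)=\int_{-1}^1q\bigl((y+\phi)^+-y^+-\theta\phi\bigr)+\tfrac12|z|_X^2+\tfrac12|v|_X^2.\tag{7.1}$$

The bracket is nonnegative by convexity. For a small factor we also have $2\sqrt{2\mathcal J(u)}\le r_0$. Thus every $v$ with $\mathcal J(u+v)\le\mathcal J(u)$ satisfies $|v|_X\le r_0$. If $q\ge0$, then (7.1) forces $v=0$, which proves (i).

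The bracket is at most $|\phi|_\infty$, and it vanishes where $|y|>|\phi|_\infty$. Under the hypothesis of (ii), the integral is therefore $o(|v|_X)$. ∎

The regularity of the data is determined by
$$R_1:=w_0'+\tau(\sigma^*)''=y^++\tau\theta q-\tau y'',\qquad R_2:=(w^{\rm ad})'=y^+-\theta q/\tau+q''.$$
On $\{y>0\}$, both vanish wherever
$$y''=y/\tau+q,\qquad q''=q/\tau-y.\tag{7.2}$$
Below we take $\theta:=\chi_{\{y>0\}}$, except in (3-C). The final multiplication by a small constant is understood.

**Proof of (3-A).** After rescaling the sequence, assume that $3\sum_j\gamma_j<2$. Choose $a_j$ and $b_j:=a_j+\gamma_j$ so that the intervals $(a_j-\gamma_j,b_j+\gamma_j)$ are disjoint and lie in $(-1,1)$.

On $[a_j,b_j]$, put $t:=(x-a_j)/\gamma_j$ and
$$y:=\tfrac12\gamma_j^3t^2(1-t)^2,\qquad q:=\gamma_j.$$
Let $q$ fall affinely to zero on the two adjacent intervals of length $\gamma_j$. Extend both functions by zero.

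Then $y\in W^{2,\infty}$, and $q\ge0$ is Lipschitz. The function $y''-\theta q$ equals $-6\gamma_jt(1-t)$ on $[a_j,b_j]$ and vanishes elsewhere, so it is Lipschitz too. Hence $w_0\in W^{2,\infty}$ and $w^{\rm ad}\in L^\infty$. Lemma 2 (i) applies, and
$$\zeta=-q'\,dx+\sum_j\gamma_j(\delta_{a_j}-\delta_{b_j}).\qquad∎$$

**Proof of (3-B).** Let $[a,b]$ lie in an open interval $V\subset(-1,1)$. Just to the right of $a$, and just to the left of $b$, solve (7.2) with the endpoint values $y=y'=q'=0$ and $q=1$. Both $y$ and $q$ are positive there. Join the two pieces by smooth positive functions on $(a,b)$.

Outside $[a,b]$, put $y=0$. There, let $q\ge0$ be smooth, equal to $1$ near $a$ and $b$, and compactly supported in $V$. Then $y,q\in W^{2,\infty}$ and $R_1,R_2\in C_c^\infty(V)$, while $\theta q$ jumps at $a$ and at $b$.

Take infinitely many such blocks in disjoint intervals $V_j$, and add them with positive weights. If the weights decrease fast enough, the series for $y,q$ converge in $W^{2,\infty}$, and those for $R_1,R_2$ converge in every $C^l$. Lemma 2 (i) gives the assertion. ∎

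**Proof of (3-C).** Take $y=0$ and $0\le q\in C_c^\infty(-1,1)$, with $q=1$ on $[-\frac12,\frac12]$. Let $\theta$ be continuous, supported in $[-\frac12,\frac12]$, and of infinite variation. Then $R_1$ and $R_2$ are continuous, and $\zeta=\theta'-q'$ is not a measure. Lemma 2 (i) applies. ∎

**Proof of (3-D).** For $j\ge4$, put $a_j:=-2^{-j}$ and $s_j:=2^{-j^2}$. We construct $y$ and a $C^1$-function $q$ from left to right, starting with $q(a_4)=-1$ and $q'(a_4)=0$.

From $a_j$, solve (7.2) with $y(a_j)=0$ and $y'(a_j)=s_j$, up to the next zero $b_j$ of $y$. Continue $q$ affinely on $[b_j,a_{j+1}]$.

To justify this construction, note that as long as $|q+1|\le1/4$ and $0\le y\le1/40$, (7.2) gives
$$-\tfrac54\le y''\le-\tfrac12,\qquad|q''|\le13.$$
It follows that
$$y\le s_j^2,\qquad b_j-a_j\le4s_j\le2^{-j-2},\qquad-4s_j\le y'(b_j)<0,\qquad|q+1|\le\tfrac{13}{2}\,a_4^2<\tfrac14.$$
So the assumed bounds persist for all $j$, and $a_{j+1}-b_j\ge2^{-j-2}$.

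On $[b_j,a_{j+1}]$, put
$$y:=y'(b_j)(x-b_j)\,\eta_j+s_{j+1}(x-a_{j+1})(1-\eta_j).$$
Here $\eta_j$ is a rescaling of a fixed smooth cutoff with values in $[0,1]$, equal to $1$ near $b_j$ and to $0$ near $a_{j+1}$. Then $y<0$ on $(b_j,a_{j+1})$. On this interval, $R_1=-\tau y''$ has compact support, and its $C^l$-norm is $O(2^{-j^2+(l+1)j})$. Thus $R_1$ is smooth on $[a_4,0]$ and flat at $0$, while $R_2=0$ there.

Extend $y$ smoothly and negatively to $(-1,a_4)$ and $(0,1)$. We choose it equal to $s_4(x-a_4)$ just to the left of $a_4$, and flat at $-1$, at $1$, and on the right of $0$. Continue $q$ affinely a little beyond $a_4$ and $0$, and then cut it off smoothly inside $(-1,1)$.

Now $y,q\in W^{2,\infty}$ and $R_1,R_2\in C^\infty(\overline\Omega)$, so the data are $C^\infty$. The zero set of $y$ in $[-1,1]$ is countable, so Lemma 2 (ii) applies. However, $\theta q$ has a jump of size at least $3/4$ at every $a_j$. Hence $\theta q\notin BV(\Omega)$, and $\zeta$ is not a measure. ∎
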